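# The Dynamical Capacity of Selective Inhibition in Gaussian Linear-Threshold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective inhibition lets one neuronal network serve many tasks by leaving a different subnetwork active for each. We determine how much this mechanism can achieve when the synapses have no designed structure. Consider a linear-threshold layer with $n$ nodes, at most $k$ of them active, and independent centered Gaussian weights of variance $\gamma^2/k$. In the limit $k\to\infty$ followed by $n/k\to\infty$, with $\gamma<1$ bounded away from one, we prove a sharp transition at the dimension
$$r^*=\frac{2\log(n/k)}{\gamma^{-2}-1+\log\gamma^2}.$$
For $r$ below $r^*$, any continuous vector field on the $r$-dimensional ball is reproduced by some subnetwork with constant input, up to a slowdown and an arbitrarily small error. For $r$ above $r^*$, every subnetwork contracts $r$-dimensional volumes under every open-loop input, and none can reproduce even a linear source. For weak coupling, this gives exact thresholds for multistability and for periodic orbits, and shows that the P-matrix, totally Hurwitz, and global stability properties are first lost at the same threshold.

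## I. Introduction

Animals switch between tasks much faster than their synapses change. One explanation is that higher brain areas silence most of a circuit and let the remainder do the work. Nozari and Cortés [1] formalized this idea as hierarchical selective recruitment. They showed that the dynamical properties achievable in a linear-threshold layer under selective inhibition are those of the subnetwork that stays active.

This makes the capabilities of a layer a question about all of its subnetworks. In simulations with random weights, [1, Sec. V-C] finds that stability is quickly lost as networks grow or their synapses strengthen, although larger networks should be more expressive. That work leaves open which size best balances stability and expressivity.

We answer this question for Gaussian weights. The answer depends on rare subnetworks. A typical $k$-node subnetwork has spectral radius close to $\gamma<1$, but inhibition can choose among exponentially many. We show that this freedom yields arbitrary dynamics up to an explicit dimension, and that beyond this dimension all subnetworks contract volumes.

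### Literature Review

Stability conditions for a single linear-threshold network are developed in [1], where total Hurwitzness is conjectured to characterize global exponential stability (GES). Sabău [2] disproved the conjecture with three nodes. Retnaraj et al. [3] proved that Lyapunov diagonal stability suffices for GES. These results concern one given weight matrix.

Gaussian weights have been a standard model of unstructured circuits since [4]. Low-dimensional dynamics can be obtained by adding designed low-rank connectivity [5], and designed rank-$r$ networks approximate arbitrary $r$-dimensional systems [6]. Reshaping a fixed network through neuronal gains is studied numerically in [7].

The closest rigorous result is due to Williams et al. [8]. They prove that a sufficiently wide random discrete-time network approximates a given system over a finite horizon when only its biases are tuned. Their proof silences all nodes outside an entrywise approximate copy of a target network, and they list the correct scaling of the width as an open problem. Limitations of neuron pruning in shallow feedforward networks appear in [9], [10]. We know of no earlier matching bounds on the dynamics obtainable by selecting nodes of a random recurrent network.

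Extremal submatrices of Gaussian matrices are studied in [11]. The function $J$ below is the known large-deviation cost of one real eigenvalue outside the bulk spectrum, cf. [12]. Our proofs borrow volume contraction and its Bendixson-type consequence [13], [14], sequential conditioning of Gaussian matrices [15], second moments of planted models [16], the use of concentration to amplify a second-moment bound [17], and neural integrators [18].

### Statement of Contributions

We make three contributions, all for independent centered Gaussian weights and $k\to\infty$.

First, when $n/k$ is large and $r$ exceeds $r^*$ by a fixed factor, we prove that all subnetworks contract $r$-dimensional volumes, however their nodes cross their thresholds (Theorem IV.5). The main new step reduces the continuum of switching signals to a family that is negligible, on the exponential scale, next to the number of subnetworks.

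Second, we give an explicit layer size at which selective inhibition and constant inputs reproduce any $r$-dimensional vector field on a slow timescale, with no limit on the time horizon (Theorem V.3).

Third, we show that the two bounds match as $n/k\to\infty$, uniformly for $\gamma$ bounded away from one (Theorem VI.1). For fixed $\gamma$, this determines the exponential growth rate in $r$ of the smallest sufficient ratio $n/k$. For weak coupling, it locates the onset of multistability and of oscillations (Corollary VI.2).

## II. Preliminaries

This section fixes notation and collects the standard results that we use.

### Notation

We write $\|\cdot\|$ for the Euclidean and induced norms, and $\|\cdot\|_F$ for the Frobenius norm. The principal submatrix of $W$ indexed by $S$ is $W_S$. For $m\in(0,\infty]$, $[\cdot]_0^m$ is the entrywise projection onto $[0,m]$, and $[\cdot]_+=[\cdot]_0^\infty$. The closed unit ball of $\mathbb R^r$ is $\mathbb B$. An *$r$-frame* is a matrix with $r$ orthonormal columns. The centered Gaussian density with covariance $\Xi$ is $\varphi_\Xi$, and $\varphi_v=\varphi_{vI}$. For $\gamma\in(0,1)$, let
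$$J(\gamma)=\tfrac12\left(\gamma^{-2}-1+\log\gamma^2\right).$$
Both $J(\gamma)$ and $\gamma^2J(\gamma)$ are positive and decreasing, and $\gamma^2J(\gamma)\to1/2$ as $\gamma\to0$. Thus, for $\gamma\le\bar\gamma<1$,
$$\bar c\,\gamma^{-2}\le J(\gamma)\le\tfrac12\gamma^{-2},\qquad \bar c=\bar\gamma^2J(\bar\gamma).\tag{1}$$

### Matrix Analysis

Let $s_1(A)\ge s_2(A)\ge\cdots$ be the singular values of $A$, padded with zeros. Define
$$\|A\|_{(r)}=\sum_{i\le r}s_i(A),\qquad \omega_r(A)=\prod_{i\le r}s_i(A),$$
and let $\operatorname{vol}(X)=\det(X^TX)^{1/2}$ when $X$ has $r$ columns. Then $\|\cdot\|_{(r)}$ is an orthogonally invariant norm, $\omega_r$ is submultiplicative, and [19, Ch. 3]
$$\omega_r(A)\le(\|A\|_{(r)}/r)^r,\qquad \operatorname{vol}(AX)\le\omega_r(A)\operatorname{vol}(X),$$
$$\|AB\|_{(r)}\le\sum_{i\le r}s_i(A)s_i(B),\qquad |\operatorname{tr}(AB)|\le\sum_i s_i(A)s_i(B).\tag{2}$$

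As in [1], $A\in\mathcal P$ means that all principal minors of $A$ are positive, and $A\in\mathcal H$ that all its principal submatrices are Hurwitz. We write $A\in\mathcal L$ if the matrices $-I+\Sigma A$, with $\Sigma$ diagonal and binary, share a strict quadratic Lyapunov function.

### Gaussian Matrices

An event holds *with high probability* (w.h.p.) if its probability tends to one as $k\to\infty$, with all other parameters fixed.

**Lemma II.1 (Gaussian estimates [20]–[23]).** Let $G$ have independent $N(0,1/k)$ entries.

(i) If $F$ is 1-Lipschitz for $\|\cdot\|_F$, each tail of $F(G)-\mathbb EF(G)$ at distance $u$ has probability at most $e^{-ku^2/2}$. If $G$ has at most $k$ rows and $k$ columns, then $\mathbb E\|G\|\le2$.

(ii) If $G$ is $k\times r$ and $\lambda>\gamma$, then $\Pr(\|\gamma G\|_F\ge\lambda\sqrt r)\le e^{-krJ(\gamma/\lambda)}$.

(iii) If $G$ is $k\times k$, then for every fixed integer $q\ge1$ and $\epsilon>0$, w.h.p. $\|G^q\|\le q+1+\epsilon$.

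(iv) Let $V$ be a fixed and $U$ a uniformly random $r$-frame in $\mathbb R^k$, with $k\ge2r$. Then $\det(V^TU)^2$ is distributed as a product of independent $\mathrm{Beta}(i/2,(k-r)/2)$ variables, $i=1,\dots,r$.

Integrating each density in (iv) over $[\theta^2,\theta^2+1/k]$ gives, for fixed $\theta\in(0,1)$,
$$\Pr\left(|\det(V^TU)|\ge\theta^r\right)\ge(1-\theta^2)^{kr/2}e^{-o(k)}.\tag{3}$$

## III. Problem Formulation

Measuring time in units of the nodal time constant, a linear-threshold layer obeys $\dot x=-x+[Wx+d(t)]_0^m$. We fix $m\in(0,\infty]$, $\gamma\in(0,1)$, and $L>0$.

**Assumption 1.** The layer has $n=\lfloor e^Lk\rfloor$ nodes, and the entries of $W$ are independent $N(0,\gamma^2/k)$.

A set $S$ of nodes is *admissible* if $|S|\le k$. When all other nodes are silent, the active ones obey
$$\dot x=-x+[W_Sx+d(t)]_0^m,\qquad x\in\mathbb R^S.\tag{4}$$
While $x$ stays in a given bounded set, a sufficiently negative constant input keeps the other nodes at zero. We therefore work with (4). It is defined on all of $\mathbb R^S$, and its equilibria and periodic orbits lie in the invariant box $[0,m]^S$. Inputs are measurable and locally bounded.

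The number $1-\gamma$ is the linear stability margin of a typical $k$-node subnetwork. The number $L$ measures the freedom of selection: there are at most $e^{k(L+1)}$ sets of size $k$. We measure expressivity as follows.

**Definition III.1 (Emulation and universality).** Let $f:\mathbb B\to\mathbb R^r$ be continuous and $\epsilon>0$. The set $S$ *$\epsilon$-emulates* $f$ if there are a constant input $d$, a speed $\kappa>0$, and Lipschitz maps $\psi:\mathbb B\to[0,m]^S$ and $\pi:\mathbb R^S\to\mathbb R^r$, with $\pi\circ\psi=\mathrm{id}$, such that the following holds. For every solution of (4) starting in $\psi(\mathbb B)$, the readout $z=\pi(x)$ satisfies
$$\|\kappa^{-1}\dot z(t)-f(z(t))\|\le\epsilon\tag{5}$$
for almost every $t$ before $z$ first reaches the unit sphere. The layer is *$r$-universal* if, for every $f$ and $\epsilon$, w.h.p. some admissible set $\epsilon$-emulates $f$.

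If $z$ never reaches the sphere, (5) is required for all time. Neither $\psi$ nor $\pi$ enters the dynamics, and no weight is modified. Our problem is to determine the triples $(\gamma,L,r)$ for which the layer is $r$-universal.

## IV. Volume Contraction in All Subnetworks

In this section we bound from above the dimension of the dynamics that selective inhibition can produce.

### A. Contraction as an Obstruction

A *gating* is a measurable diagonal matrix $\Sigma(t)$ with entries in $[0,1]$.

**Definition IV.1 (Total $r$-contraction).** A square matrix $A$ is *totally $r$-contracting* if there are $C,c>0$ such that, for every gating, the transition matrix $\Phi(t)$ of $\dot v=(-I+\Sigma(t)A)v$ satisfies $\omega_r(\Phi(t))\le Ce^{-ct}$ for $t\ge0$.

Let $\phi_t$ be the solution map of (4). For a Lipschitz map $\psi:\mathbb B\to\mathbb R^S$, let $\operatorname{Area}(\psi)=\int_{\mathbb B}\operatorname{vol}(D\psi)$.

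**Proposition IV.2 (Contraction limits expressivity).** Let $W_S$ be totally $r$-contracting.

(i) For every input $d(t)$ and Lipschitz $\psi$, $\operatorname{Area}(\phi_t\circ\psi)\le Ce^{-ct}\operatorname{Area}(\psi)$.

(ii) $S$ does not $\epsilon$-emulate $f(z)=z$ on $\mathbb B\subset\mathbb R^r$ for any $\epsilon<1$, even if a time-varying open-loop input is allowed.

(iii) If $r=2$, then (4) has no nonconstant periodic solution for any constant input.

*Proof.* (i) Mollify $[\cdot]_0^m$, which keeps its slope in $[0,1]$. The derivative of the mollified solution map is a transition matrix as in Definition IV.1, so the bound holds for that map. For fixed $t$, the mollified maps are uniformly Lipschitz and converge uniformly to $\phi_t$. Under such convergence the minors of the derivative converge weakly [24], so Area is lower semicontinuous.

(ii) Suppose otherwise and fix $\rho\in(\epsilon,1)$. For $z_0\in\rho\mathbb B$, let $z(t;z_0)=\pi(\phi_t(\psi(z_0)))$, and let $t_*(z_0)\in[0,\infty]$ be the first time that $\|z\|=\rho$. By (5), $\|z\|$ is strictly increasing near this level. Hence $\min\{t,t_*\}$ is continuous in $z_0$ for each $t$.

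The map $z_0\mapsto z(\min\{t,t_*\};z_0)$ sends $\rho\mathbb B$ continuously to itself and fixes its boundary, so it is onto. Interior points can only be attained with $t_*>t$. Therefore the image of $\pi\circ\phi_t\circ\psi$ contains the open ball of radius $\rho$ for every $t$. The volume of this image is at most $\operatorname{Lip}(\pi)^r\operatorname{Area}(\phi_t\circ\psi)$, contradicting (i).

(iii) We follow [14]. Span a periodic orbit by a Lipschitz disk. By (i), the images of this disk after whole periods have the same boundary and areas tending to zero. By Stokes' theorem, every smooth compactly supported one-form then integrates to zero along the orbit. This fails for a one-form whose coefficients approximate the vector field on the orbit. ∎

### B. Reduction to Few Switching Signals

We cannot take a union bound over gatings directly. The norms of selected subnetworks can be of order $\sqrt L$, so a Gronwall estimate would require time steps exponentially small in $\sqrt L$. Such a grid contains far more gatings than there are subnetworks. We instead use a coarse grid and track only most directions of an evolving subspace.

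Let $L\ge2$. Call $A\in\mathbb R^{k\times k}$ *regular* if
$$\|A\|\le4\sqrt L,\qquad \sum_{i\le r}s_i(A)^2\le16r.\tag{6}$$
In that case $\|A\|_{(r)}\le4r$. Fix an integer $T\ge1$ and set $h=1/\lceil8\sqrt L\rceil$ and $M=T/h$. A *schedule* is a sequence $\hat\Sigma_1,\dots,\hat\Sigma_M$ of diagonal matrices with entries in $\{0,h,2h,\dots,1\}$. Given a schedule and an $r$-frame $U_0$, let
$$X_0=U_0,\qquad X_j=(I+h\hat\Sigma_jA)X_{j-1},\tag{7}$$
and let $P_j$ be the orthogonal projector onto the range of $X_j$.

**Lemma IV.3 (Schedules control volume growth).** Let $A$ be regular, and let $\Psi(t)$ be the transition matrix of $\dot v=\Sigma(t)Av$ for some gating. There is a schedule such that, for every $r$-frame $U_0$,
$$\frac{\log\operatorname{vol}(\Psi(T)U_0)}{rT}\le\max_{j\le M}\frac{\|AP_j\|_F}{\sqrt r}+63\sqrt{\frac T{\log L}}.$$

*Proof.* Let $\hat\Sigma_j$ be the average of $\Sigma$ over $[(j-1)h,jh]$, rounded down to the grid. Let $\Psi_j$ be the transition matrix over this interval. The matrix $\hat\Psi_j=I+h\hat\Sigma_jA$ is invertible because $h\|A\|\le1/2$.

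By (2) and (6), the term of order $q\ge2$ in the Peano–Baker series of $\Psi_j$ has $\|\cdot\|_{(r)}$-norm at most $16r\|A\|^{q-2}h^q/q!$. These terms sum to at most $12rh^2$, and rounding contributes at most $4rh^2$. Thus
$$\|\Psi_j-\hat\Psi_j\|_{(r)}\le16rh^2.\tag{8}$$

We now stretch the directions orthogonal to the range of $X_j$. Put $D_j=P_j+h^{-1}(I-P_j)$ and $O_j=2P_j-I$. Since $(I-P_j)\hat\Psi_jP_{j-1}=0$,
$$D_j\hat\Psi_jD_{j-1}^{-1}=\tfrac{1+h}2\,\hat\Psi_j+\tfrac{1-h}2\,O_j\hat\Psi_jO_{j-1}.$$
The matrices $O_j$ are orthogonal, so the $\|\cdot\|_{(r)}$-norm of this matrix is at most $\|\hat\Psi_j\|_{(r)}\le r(1+4h)$. Using (8) and $\|D_j\|\|D_{j-1}^{-1}\|\le1/h$, we obtain
$$\|D_j\Psi_jD_{j-1}^{-1}\|_{(r)}\le r(1+20h).$$
Hence $\omega_r(D_j\Psi_jD_{j-1}^{-1})\le e^{20rh}$. Since $D_0U_0=U_0$, multiplying gives
$$\operatorname{vol}(D_j\Psi(jh)U_0)\le e^{20rT}.\tag{9}$$

Let $P(t)$ be the orthogonal projector onto the range of $\Psi(t)U_0$. Liouville's formula reads
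$$\tfrac{d}{dt}\log\operatorname{vol}(\Psi(t)U_0)=\operatorname{tr}(\Sigma(t)AP(t)),\tag{10}$$
and the right-hand side is at least $-4r$. If $U$ is an $r$-frame spanning the range of $P(jh)$, then (9) and (10) give $\operatorname{vol}(D_jU)\le e^{24rT}$. On the other hand, $1+(a-1)s\ge a^s$ for $a\ge1$ and $s\in[0,1]$, so
$$\operatorname{vol}(D_jU)^2=\det\left(I+(h^{-2}-1)U^T(I-P_j)U\right)\ge h^{-2\operatorname{tr}(U^T(I-P_j)U)}.$$
Consequently,
$$\|P(jh)-P_j\|_F^2=2\operatorname{tr}(U^T(I-P_j)U)\le\frac{48rT}{\log(1/h)}\le\frac{96rT}{\log L}.$$

The derivative $\dot P$ equals $(I-P)\Sigma AP$ plus its transpose, so $\|\dot P\|_F\le8\sqrt r$. Since $8h\le L^{-1/2}$, for $t\in[jh,(j+1)h]$ we get
$$\|P(t)-P_j\|_F\le11\sqrt{rT/\log L}.$$
Finally, $P(t)-P_j$ has rank at most $2r$. By (2) and (6),
$$\operatorname{tr}(\Sigma AP(t))\le\sqrt r\,\|AP_j\|_F+\sqrt{32r}\,\|P(t)-P_j\|_F.$$
Integrating (10) proves the claim. ∎

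The subspaces in (7) depend on $A$. The next result shows that, on the exponential scale, $A$ is no more likely to stretch them than to stretch a fixed subspace.

**Lemma IV.4 (Gain on an explored subspace).** Let $A\in\mathbb R^{k\times k}$ have independent $N(0,\gamma^2/k)$ entries, and let $\lambda>\gamma$. Uniformly over deterministic schedules and frames $U_0$,
$$\Pr\Big(\max_{j\le M}\|AP_j\|_F\ge\lambda\sqrt r\Big)\le e^{-krJ(\gamma/\lambda)+o(k)}.$$

*Proof.* Let $p=(M+1)r$, which does not depend on $k$, and take $k\ge p$. Apply Gram–Schmidt to the columns of $X_0,\dots,X_M$ in order. Whenever a column lies in the span already constructed, choose a new orthogonal unit vector by a fixed measurable rule. This gives a $p$-frame $Q=[q_1\ \cdots\ q_p]$.

By (7), $q_l$ is a function of $Aq_1,\dots,Aq_{l-1}$. Inductively, given these vectors, the restriction of $A$ to the orthogonal complement of $q_1,\dots,q_{l-1}$ keeps its original Gaussian law. Thus $AQ$ has independent $N(0,\gamma^2/k)$ entries.

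The range of each $P_j$ lies in that of $Q$ and has dimension at most $r$. Hence $\|AP_j\|_F\le\mu:=\max_V\|AQV\|_F$, where $V$ ranges over the $r$-frames in $\mathbb R^p$. These frames have a $1/k$-net in $\|\cdot\|_F$ of size $k^{O(1)}$. Since $\|AQ\|\le\mu$, the maximum over the net is at least $(1-1/k)\mu$. Applying Lemma II.1(ii) to each element of the net completes the proof. ∎

### C. The Contraction Threshold

**Theorem IV.5 (Contraction of all subnetworks).** For $\bar\gamma,\eta\in(0,1)$ there is $L_0$ with the following property. Under Assumption 1, if $\gamma\le\bar\gamma$, $L\ge L_0$, and $rJ(\gamma)\ge(1+\eta)L$, then w.h.p. $W_S$ is totally $r$-contracting for every admissible $S$.

*Proof.* It suffices to treat $|S|=k$. A smaller set is covered by enlarging it, setting the gating to zero on the added nodes, and restricting to the invariant subspace $\mathbb R^S$.

*Step 1: Regularity.* The map $A\mapsto(\sum_{i\le q}s_i(A)^2)^{1/2}$ is 1-Lipschitz for $\|\cdot\|_F$. By Lemma II.1(i), its value at $W_S$ exceeds $2\gamma\sqrt q+2\gamma\sqrt L$ with probability at most $e^{-2kL}$. By (1), $\gamma^2L\le r/2$. Taking $q=1$ and $q=r$, a union bound shows that w.h.p. every $W_S$ is regular.

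*Step 2: Choice of constants.* Choose $\theta>0$ with $\lambda:=1-3\theta>\bar\gamma$ and $16\theta\le\eta\bar c$. By (1),
$$J(\gamma/\lambda)+\tfrac12\log(1-\theta^2)\ge J(\gamma)-4\theta\gamma^{-2}\ge(1-\eta/4)J(\gamma).\tag{11}$$
Choose an integer $T\ge\theta^{-1}\log(1/\theta)$. Then choose $L_0\ge2$ so that, for $L\ge L_0$,
$$63\sqrt{T/\log L}\le\theta,\qquad 1+M\log(1+1/h)\le\eta L/4.\tag{12}$$
This is possible because $M\log(1+1/h)=O(T\sqrt L\log L)$. The numbers $\theta,T,L_0$ depend only on $\bar\gamma$ and $\eta$.

*Step 3: One subnetwork.* Fix $S$. Call $A=W_S$ *bad* if it is regular and some gating gives $\omega_r(\Psi(T))>e^{(1-\theta)rT}$. For such a gating, let $V$ consist of $r$ leading right singular vectors of $\Psi(T)$. Every $r$-frame $U_0$ satisfies
$$\operatorname{vol}(\Psi(T)U_0)\ge\omega_r(\Psi(T))\,|\det(V^TU_0)|.$$
If $|\det(V^TU_0)|\ge\theta^r$, the right-hand side exceeds $e^{(1-2\theta)rT}$. Lemma IV.3 and (12) then give a schedule with $\max_j\|AP_j\|_F\ge\lambda\sqrt r$.

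Draw $U_0$ uniformly and independently of $A$, and consider the event that such a schedule exists. Conditioning on $A$, we bound its probability from below by (3). Conditioning on $U_0$, we bound it from above by Lemma IV.4 and a union bound over the $(1+1/h)^{kM}$ schedules. Therefore
$$\Pr(A\text{ is bad})\,(1-\theta^2)^{kr/2}\le(1+1/h)^{kM}e^{-krJ(\gamma/\lambda)+o(k)}.$$

*Step 4: All subnetworks.* We have $(1-\eta/4)rJ(\gamma)\ge(1+\eta/2)L$. Summing over the at most $e^{k(L+1)}$ sets and using (11) and (12), the probability that some $W_S$ is bad is at most $e^{-k\eta L/4+o(k)}$.

Since $\Phi(t)=e^{-t}\Psi(t)$, w.h.p. $\omega_r(\Phi(T))\le e^{-\theta rT}$ for all $S$ and all gatings. Time shifts of gatings are gatings, and (10) gives $\omega_r(\Phi(t))\le e^{3rt}$. Submultiplicativity now yields $\omega_r(\Phi(t))\le e^{4rT}e^{-\theta rt}$ for all $t\ge0$. ∎

**Remark IV.6 (Comparison with Euclidean tests).** The usual Euclidean test for volume contraction bounds the sum of the $r$ largest eigenvalues of the symmetrized Jacobian [13]. For $\gamma>1/\sqrt2$, the semicircle law shows that this test fails for every fixed $r$, even on a typical subnetwork. Theorem IV.5 covers every $\gamma<1$. Because it concerns gatings, its consequences also hold for any nondecreasing 1-Lipschitz activation function. □

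## V. Universality Through Selective Inhibition

We now construct the emulating subnetworks. We first select a subnetwork with $r$ marginally stable modes. We then recruit a small group of further nodes that steers these modes.

### A. Selecting an Integrator

**Definition V.1 (Integrator).** A square matrix $A_0$ is an *$(r,K,c)$-integrator* if $\|A_0\|\le K$ and there are an $r$-frame $U$ and a matrix $V$, with $\|V\|\le K$, such that
$$A_0U=U,\qquad V^TA_0=V^T,\qquad V^TU=I,$$
and $F(t)=e^{t(A_0-I)}(I-UV^T)$ satisfies $\|F(t)\|\le Ke^{-ct}$ for $t\ge0$.

**Proposition V.2 (Existence of integrator subnetworks).** Under Assumption 1, suppose that
$$e^L\ge800\,r^{5/2}\gamma^{-4}e^{rJ(\gamma)}.\tag{13}$$
There are $K,c>0$, depending only on $\gamma$, such that for every $\delta>0$, w.h.p. some $W_S$ with $|S|=k$ is within $\delta$ of an $(r,K,c)$-integrator in induced norm.

*Proof. Step 1: A planted model.* Fix a small $b>0$, specified in Step 2, with $v=\gamma^2+b^2<1$. Lemma A.1 provides a radial probability density $\nu$ on $\mathbb R^r$ with identity covariance, supported in $\{\|x\|^2\le2r\}$, such that
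$$\nu\le e^\ell\varphi_v,\qquad e^\ell=9\sqrt r\,\gamma^{-2}e^{rJ(\gamma)}.\tag{14}$$
Draw a uniformly random set $S$ of size $k$. Let $X\in\mathbb R^{n\times r}$ have independent rows $x_i\sim\nu$ for $i\in S$, and zero rows elsewhere. Put $\Gamma=X^TX/k$. The event $\mathcal G=\{\|\Gamma-I\|\le b^2/2\}$ holds w.h.p. On this event, $\Xi=vI-\gamma^2\Gamma$ has its spectrum in $[b^2/2,3b^2/2]$. Define
$$Z_{S,X}(W)=\mathbf 1_{\mathcal G}\prod_{i\in S}\frac{\varphi_\Xi(x_i-(WX)_i)}{\varphi_v(x_i)},\qquad Z=\mathbb E_{S,X}Z_{S,X}.$$
Given $X$, the rows $(WX)_i$ are independent $N(0,\gamma^2\Gamma)$. On $\mathcal G$, therefore, $Z_{S,X}$ is a probability density with respect to the law of $W$. It describes $W$ conditioned on $(WX)_i+\xi_i=x_i$ for $i\in S$, where the $\xi_i$ are independent $N(0,\Xi)$. We call this the planted law.

*Step 2: The planted subnetwork is nearly an integrator.* Fix $(S,X)$ in $\mathcal G$. Let $U$ be the $r$-frame formed by the rows of $X(k\Gamma)^{-1/2}$ indexed by $S$, and complete it to an orthogonal matrix $[U\ U_\perp]$.

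Under the planted law, $x_i-(WX)_i$ has mean $\Xi x_i/v$ and covariance at most $\Xi$. Hence $\mathbb E\|W_SU-U\|_F^2=O(b^2)$, with a constant depending only on $r$ and $\gamma$. Choose $b$ so that $\|W_SU-U\|\le\delta/2$ with planted probability at least $3/4$.

The matrix $A_0=W_S-(W_SU-U)U^T$ has the form
$$\begin{bmatrix}I&B\\0&H\end{bmatrix}$$
in the basis $[U\ U_\perp]$. Since $Z_{S,X}$ depends on $W$ only through $W_SU$, the entries of $B$ and $H$ remain independent $N(0,\gamma^2/k)$. In particular, w.h.p. $\|B\|,\|H\|\le3$. Apply Lemma II.1(iii) to the initial terms of the exponential series, and $\|H\|\le3$ to its tail. For fixed $t$, this gives w.h.p.
$$\|e^{t(H-I)}\|\le(1+\gamma t)e^{-(1-\gamma)t}+\tfrac14.$$
Choose $t$ so that the right-hand side is at most $1/2$. By the semigroup property, w.h.p. $\|e^{t(H-I)}\|\le K_1e^{-ct}$ for all $t\ge0$, with $K_1,c$ depending only on $\gamma$. Integration gives $\|(I-H)^{-1}\|\le K_1/c$.

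Set $V^T=U^T+B(I-H)^{-1}U_\perp^T$. Direct multiplication gives $V^TA_0=V^T$, $V^TU=I$, and
$$F(t)=\left(U_\perp-UB(I-H)^{-1}\right)e^{t(H-I)}U_\perp^T.$$
Thus $A_0$ is an $(r,K,c)$-integrator for some $K=K(\gamma)$.

Let $\mathcal E$ be the closed set of $n\times n$ matrices having a $k\times k$ principal submatrix within $\delta/2$ of such an integrator. We have shown that, for large $k$,
$$\mathbb E[Z\mathbf 1_{\mathcal E}]\ge\tfrac12.\tag{15}$$

*Step 3: The second moment of $Z$ is at most polynomial.* Take independent copies $(S,X)$ and $(S',X')$, both in $\mathcal G$. Integrating over the rows of $W$,
$$\mathbb E_W[Z_{S,X}Z_{S',X'}]=\prod_{i\in S\cap S'}\Lambda_R(x_i,x_i'),\tag{16}$$
where
$$R=\frac{\gamma^2X^TX'}{vk},\qquad N_R=\begin{bmatrix}0&R\\R^T&0\end{bmatrix},\qquad \Lambda_R(x,x')=\frac{\varphi_{v(I+N_R)}(x,x')}{\varphi_v(x)\varphi_v(x')}.$$
Here $\|R\|\le\rho:=(\gamma^2+b^2/2)/v<1$. Let $E_j$ be the expectation of $Z_{S,X}Z_{S',X'}$ given $|S\cap S'|=j$. We bound it in two ways.

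First, $\log\Lambda_R(x,x')$ is Lipschitz in $R$ on $\{\|R\|\le\rho\}$, uniformly for $x,x'$ in the support of $\nu$. Replacing $R$ by the nearest point of a $1/k$-net of this ball changes (16) by a bounded factor. The net has $k^{O(1)}$ points. For each fixed point $R$ of the net, (14) gives
$$\iint\Lambda_R(x,x')\nu(x)\nu(x')\,dx\,dx'\le e^\ell\iint\Lambda_R(x,x')\nu(x)\varphi_v(x')\,dx\,dx'=e^\ell.$$
Summing over the net and dropping the indicators of $\mathcal G$, we get
$$E_j\le k^{O(1)}e^{\ell j}.\tag{17}$$

Second, suppose that $j\le\alpha k$, where $\alpha=\gamma^2/(32r^2)$. Then $\|R\|\le2r\alpha\le1/16$, so $-\frac12\log\det(I-R^TR)\le\|R\|_F^2$. Together with $(I+N_R)^{-1}\succeq I-N_R$, this gives
$$\log\Lambda_R(x,x')\le\|R\|_F^2+x^TRx'/v.$$
Summing over $S\cap S'$, the logarithm of (16) is at most
$$(j+k\gamma^{-2})\|R\|_F^2\le a\|X^TX'\|_F^2,\qquad a=\frac2{\gamma^2k}.$$
After dropping the indicators, $X^TX'$ is a sum of $j$ independent vectors $y_i=x_ix_i'^T\in\mathbb R^{r^2}$. Each has a symmetric law and norm at most $2r$. Insert independent uniform signs $\varepsilon_i$, and let $u$ be a standard Gaussian vector. Then
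$$\mathbb E_\varepsilon e^{a\|\sum\varepsilon_iy_i\|^2}=\mathbb E_u\prod_i\cosh\left(\sqrt{2a}\,u^Ty_i\right)\le\det\Big(I-2a\sum_iy_iy_i^T\Big)^{-1/2}\le\sqrt2,$$
because $2a\sum_i\|y_i\|^2\le16r^2\alpha/\gamma^2=1/2$. So $E_j\le\sqrt2$ for $j\le\alpha k$.

For $j>\alpha k$ and large $k$, (13) and $9\cdot32\cdot e<800$ imply
$$\Pr(|S\cap S'|=j)\le\binom kj\Big(\frac kn\Big)^j\le\Big(\frac{ek}{\alpha n}\Big)^j\le e^{-\ell j}.$$
Using (17) for these $j$, we conclude that $\mathbb EZ^2\le k^{O(1)}$.

*Step 4: Amplification.* By (15) and Cauchy–Schwarz, $\Pr(W\in\mathcal E)\ge k^{-O(1)}$. The Frobenius distance $D$ from $W$ to $\mathcal E$ is 1-Lipschitz, so Lemma II.1(i) gives
$$\Pr(D=0)\le\exp\left(-k(\mathbb ED)^2/(2\gamma^2)\right).$$
Hence $\mathbb ED=O(\sqrt{(\log k)/k})$, and w.h.p. $D\le\delta/2$. This proves the result. ∎

### B. Recruiting the Nonlinearity

**Theorem V.3 (Universality).** Under Assumption 1, the layer is $r$-universal if
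$$e^L\ge10^3\,r^{5/2}\gamma^{-4}e^{rJ(\gamma)}.\tag{18}$$
The readout $\pi$ can be taken affine, and the speed $\kappa$ independent of $k$.

Moreover, the emulating subnetwork has continuous global coordinates $(z,\zeta)$, with $z=\pi(x)$, and a nonempty compact convex set $\mathcal K$ with the following property. Every solution starting in $\mathbb B\times\mathcal K$ satisfies $\zeta\in\mathcal K$ and (5) until $z$ reaches the unit sphere.

*Proof.* Fix $f$ and $\epsilon$. We take $m=\infty$ until the last paragraph. By [25], there are $p$ and triples $(\alpha_l,\beta_l,\vartheta_l)\in\mathbb R^r\times\mathbb R^r\times\mathbb R$ such that
$$\Big\|f(z)-\sum_{l=1}^p\beta_l[\alpha_l^Tz+\vartheta_l]_+\Big\|\le\epsilon/2,\qquad z\in\mathbb B.$$
Below, $\kappa$ is a sufficiently small constant. The constants in $O(\cdot)$ depend on neither $\kappa$ nor $k$.

*Step 1: Selection of the nodes.* Set aside $k$ nodes as a reserve. By (18) and continuity, there is $\epsilon_0>0$ such that (13) holds with $e^L-2$ in place of $e^L$ and $\gamma\sqrt{1-\epsilon_0}$ in place of $\gamma$. Apply Proposition V.2 to the nodes outside the reserve, with subnetwork size $\lfloor(1-\epsilon_0)k\rfloor$. Rounding rescales the weights by $1+o(1)$, which is absorbed in $\delta$. W.h.p. we obtain a set $S_0$ of that size with
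$$W_{S_0}=A_0+\Delta,\qquad\|\Delta\|\le\kappa^2,$$
where $A_0$ is an $(r,K,c)$-integrator and $K,c$ do not depend on $\kappa$. Condition on the weights among the nodes outside the reserve. This fixes $S_0,U,V$, and $F$.

For a reserve node $j$, let $W_{jS_0}$ and $W_{S_0j}$ be the row and column joining it to $S_0$, and put
$$a_j=\sqrt k\,(W_{jS_0}U)^T,\qquad b_j=\sqrt k\,V^TW_{S_0j}.$$
These vectors are independent centered Gaussians with covariances $\gamma^2I$ and $\gamma^2V^TV$, and $I\preceq V^TV\preceq K^2I$. For any fixed tolerance, $(a_j,b_j)$ is therefore within that tolerance of $(\alpha_l,\beta_l)$ with probability bounded below independently of $\kappa$ and $k$.

Split the reserve into $p$ nearly equal groups. For small $\kappa$, w.h.p. the $l$th group contains $\lfloor\kappa k\rfloor$ nodes matching $(\alpha_l,\beta_l)$. Select these nodes and give them the offset $\vartheta_l$. Let $S_1$ be the set of selected nodes and $\vartheta$ the vector of their offsets. The set $S=S_0\cup S_1$ is admissible if $p\kappa\le\epsilon_0$.

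Write $W_{00},W_{01},W_{10},W_{11}$ for the blocks of $W_S$, and define
$$\bar y(z)=[W_{10}Uz+\vartheta/\sqrt k]_+.$$
A node $j$ from group $l$ contributes $k^{-1}b_j[a_j^Tz+\vartheta_l]_+$ to $V^TW_{01}\bar y(z)$. For a sufficiently small tolerance, chosen before $\kappa$, and large $k$, this gives
$$\|V^TW_{01}\bar y(z)-\kappa f(z)\|\le\tfrac34\epsilon\kappa,\qquad z\in\mathbb B.\tag{19}$$
Since the selected $a_j,b_j$ are bounded, there is $C_1>0$, independent of $\kappa$ and $k$, such that
$$\|V^TW_{01}\|,\quad\operatorname{Lip}(\bar y),\quad\max_{\mathbb B}\|\bar y\|\ \le\ C_1\sqrt\kappa.\tag{20}$$
Lemma A.2 holds simultaneously for all small subsets of the reserve, and so applies to $S_1$. W.h.p., $\|W_{01}\|,\|W_{10}\|\le3$ and
$$\|W_{11}\|+\int_0^\infty\|W_{10}F(t)W_{01}\|\,dt=O\left(\sqrt{\kappa\log(1/\kappa)}\right).\tag{21}$$

*Step 2: Inputs and coordinates.* Let $\bar x=(2K+6)\mathbf 1$ and write the state as $(\bar x+\xi,y)$. Give $S_0$ the input $(I-W_{00})\bar x$, and give $S_1$ the input $-W_{10}\bar x+\vartheta/\sqrt k$. Put $Y=2C_1\sqrt\kappa\le1$. While
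$$\|\xi\|\le2,\qquad\|y\|\le Y,\tag{22}$$
the nodes of $S_0$ are in their linear regime. Define
$$z=V^T\xi,\qquad w=\xi-Uz\in\ker V^T,\qquad \tilde y=y-\bar y(z).$$
These are continuous global coordinates, and we set $\zeta=(w,\tilde y)$. Under (22), the dynamics are
$$\begin{aligned}\dot z&=V^T(W_{01}y+\Delta\xi),\\ \dot w&=(A_0-I)w+(I-UV^T)(W_{01}y+\Delta\xi),\\ \dot y&=-y+[W_{10}Uz+\vartheta/\sqrt k+W_{10}w+W_{11}y]_+.\end{aligned}\tag{23}$$

*Step 3: A trapping region.* Let $\mathcal R$ be the closure of the set of vectors
$$\int_0^\infty F(s)\left(W_{01}u(s)+u'(s)\right)ds,$$
where $u,u'$ are measurable with $\|u(s)\|\le Y$ and $\|u'(s)\|\le2\kappa^2$. This set is compact and convex, and contains the origin. By (21), every $w\in\mathcal R$ satisfies
$$\|w\|=O(\sqrt\kappa),\qquad\|W_{10}w\|=O\left(\kappa\sqrt{\log(1/\kappa)}\right).$$
Let $\mathcal K=\mathcal R\times\{\|\tilde y\|\le\kappa^{3/4}\}$. For small $\kappa$, both inequalities in (22) are strict on $\mathbb B\times\mathcal K$.

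Consider a solution starting in $\mathbb B\times\mathcal K$, on an initial interval where $z\in\mathbb B$ and (22) holds. Since $F(t)F(s)=F(t+s)$, variation of constants gives $w(t)\in\mathcal R$. By (20) and (23), $\|\dot z\|=O(\kappa)$. Hence, almost everywhere,
$$\|\dot{\tilde y}+\tilde y\|\le\|W_{10}w\|+\|W_{11}\|Y+\operatorname{Lip}(\bar y)\|\dot z\|=O\left(\kappa\sqrt{\log(1/\kappa)}\right)\le\kappa^{3/4}.$$
It follows that $\|\tilde y(t)\|\le\kappa^{3/4}$. Thus $\zeta$ remains in $\mathcal K$ and (22) remains strict. By continuity, this persists for as long as $z\in\mathbb B$.

On $\mathbb B\times\mathcal K$, (19), (20), and (23) give
$$\|\dot z-\kappa f(z)\|\le\tfrac34\epsilon\kappa+C_1\kappa^{5/4}+2K\kappa^2\le\epsilon\kappa,$$
which is (5). We take $\psi(z)=(\bar x+Uz,\bar y(z))$ and $\pi(x)=V^T(x_{S_0}-\bar x)$.

Finally, states and net inputs are bounded under (22). If $m<\infty$, multiply the states and inputs by a small positive constant, and rescale $\pi$ accordingly. No node then saturates, and positive homogeneity of $[\cdot]_+$ preserves the construction. ∎

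## VI. Network Size, Stability, and Expressivity

The bounds of the last two sections have the same exponent. Together they give our main result.

**Theorem VI.1 (Capacity of selective inhibition).** For $\bar\gamma,\eta\in(0,1)$ there is $L_0$ such that the following holds under Assumption 1, for all $\gamma\le\bar\gamma$, $L\ge L_0$, and integers $r\ge1$. Let
$$r^*=\frac L{J(\gamma)}=\frac{2L}{\gamma^{-2}-1+\log\gamma^2}.$$

(i) If $r\le(1-\eta)r^*$, the layer is $r$-universal.

(ii) If $r\ge(1+\eta)r^*$, then w.h.p. every admissible subnetwork is totally $r$-contracting. In particular, the layer is not $r$-universal.

*Proof.* (i) We have $r\le L/J(\bar\gamma)$. By (1), also $\gamma^{-2}\le J(\gamma)/\bar c\le L/\bar c$. Thus $10^3r^{5/2}\gamma^{-4}=O(L^{9/2})$, with a constant depending only on $\bar\gamma$. This is at most $e^{\eta L}$ for large $L$, so (18) holds.

(ii) Combine Theorem IV.5 and Proposition IV.2(ii). ∎

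Because $L_0$ is uniform as $\gamma\to0$, the theorem also resolves individual low dimensions. Below, GES means that (4) has a globally exponentially stable equilibrium for every constant input.

**Corollary VI.2 (Thresholds under weak coupling).** Fix $g>0$ and let Assumption 1 hold with $2\gamma^2L=g$. The following statements hold for all sufficiently large $L$.

(i) If $g<1$, then w.h.p. every admissible $S$ has all five properties
$$\|W_S\|<1,\quad W_S\in\mathcal L,\quad\text{GES},\quad-I+W_S\in\mathcal H,\quad I-W_S\in\mathcal P.$$
If $g>1$, then w.h.p. some admissible $S$ has multiple equilibria for some constant input, and has none of these properties.

(ii) If $g<2$, then w.h.p. no admissible subnetwork has a nonconstant periodic solution for any constant input. If $g>2$, then w.h.p. some admissible subnetwork has one for some constant input.

(iii) The layer is $r$-universal for every positive integer $r<g$, and for no integer $r>g$.

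*Proof.* As $L\to\infty$, $\gamma\to0$ and $r^*=g/(2\gamma^2J(\gamma))\to g$. Theorem VI.1 gives (iii), and its proof shows that (18) holds for $r<g$.

(i) By Lemma II.1(i) and a union bound, w.h.p. all admissible $S$ satisfy $\|W_S\|\le2\gamma+\gamma\sqrt{2L+4}$. This bound tends to $\sqrt g$. By [1, Lemma II.3, Theorems IV.1 and IV.8], each listed property implies the next, and the last implies uniqueness of equilibria. The nondegeneracy assumption of [1] holds almost surely. This settles $g<1$.

For $g>1$, apply Theorem V.3 with $r=1$, $f(z)=(\frac14-z^2)z$, and small $\epsilon$. The sets $[\frac14,\frac34]\times\mathcal K$ and $[-\frac34,-\frac14]\times\mathcal K$ are disjoint, compact, convex, and forward invariant. By Brouwer's theorem, each contains an equilibrium.

(ii) The case $g<2$ follows from Theorem VI.1(ii) and Proposition IV.2(iii). For $g>2$, apply Theorem V.3 with $r=2$, small $\epsilon$, and
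$$f(z)=(\tfrac14-\|z\|^2)z+(-z_2,z_1).$$
The set $\{\frac14\le\|z\|\le\frac34\}\times\mathcal K$ is forward invariant, and on it the angular velocity of $z$ is bounded below by a positive constant. The return map to the compact convex section $([\frac14,\frac34]\times\{0\})\times\mathcal K$ is therefore continuous. A fixed point of this map gives a periodic orbit. ∎

Part (i) complements [2]. Total Hurwitzness does not imply GES for an individual matrix. In this regime, however, it locates exactly the value of $g$ at which the first subnetwork loses GES.

**Remark VI.3 (Optimal layer size).** Universality is preserved when nodes are added to the layer. For fixed $\gamma$ and $r\to\infty$, Theorem VI.1 therefore shows that the smallest ratio giving $r$-universality is
$$n/k=\exp\big((1+o(1))\,rJ(\gamma)\big).$$
Since $J(\gamma)\sim(1-\gamma)^2$ as $\gamma\to1$, for a small fixed margin the exponent is approximately the dimension times the squared stability margin of a typical subnetwork. This quantifies the tradeoff raised in [1]. A fixed margin forces exponential growth in $r$. In contrast, (18) shows that a ratio $n/k=O(r^{5/2})$ suffices if the margin is lowered to $1/(2\sqrt r)$. □

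## VII. Conclusions

For linear-threshold layers with Gaussian weights, we have identified the dimension up to which selective inhibition and constant inputs can produce arbitrary slow dynamics. The same dimension marks the onset of volume contraction in every subnetwork. Under weak coupling, the loss of global stability and the appearance of oscillations are the cases $r=1$ and $r=2$ of this law.

The results have three limitations. The weights do not obey Dale's law, so they differ from the log-normal ensemble simulated in [1], and we do not claim that $J$ carries over to other distributions. Sharpness is proved in the iterated limit $k\to\infty$, then $n/k\to\infty$, and we do not quantify how the required $k$ or the speed $\kappa$ depend on the target. Finally, the integrator subnetworks are shown to exist, but we give no efficient way to find them. Whether a higher layer can learn to select them near capacity remains open.

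## Appendix A: Additional Lemmas and Proofs

**Lemma A.1 (A density on a thin shell).** Let $\gamma^2\le v<1$. Let $\nu$ be the radial density on $\mathbb R^r$ under which $\|x\|^2$ is uniform on $[r-v/2,r+v/2]$. Then $\nu$ has identity covariance, is supported in $\{\|x\|^2\le2r\}$, and satisfies (14).

*Proof.* The first two claims follow from radial symmetry, $\mathbb E\|x\|^2=r$, and $v<1$. Under $\varphi_v$, the variable $s=\|x\|^2$ has density
$$q(s)=\frac{s^{r/2-1}e^{-s/(2v)}}{(2v)^{r/2}\,\Gamma(r/2)},$$
where $\Gamma$ is the gamma function. On the shell, $\nu/\varphi_v=1/(vq(s))$ and $|(\log q)'|\le1+1/(2v)$. Hence $q(s)\ge e^{-3/4}q(r)$. Stirling's bound $\Gamma(a)\le\sqrt{2\pi/a}\,(a/e)^ae^{1/(12a)}$ gives
$$q(r)\ge(4\pi r)^{-1/2}e^{-1/6}e^{-rJ(\sqrt v)}.$$
The claim follows from $\sqrt{4\pi}\,e^{11/12}<9$, $v\ge\gamma^2$, and $J(\sqrt v)\le J(\gamma)$. ∎

**Lemma A.2 (Small groups have small loop gain).** Let $k'\le k$. Let $G_1\in\mathbb R^{k\times k'}$, $G_2\in\mathbb R^{k'\times k}$, and $G_3\in\mathbb R^{k\times k}$ have jointly independent $N(0,\gamma^2/k)$ entries. Let $F(t)$ be deterministic and continuous with $\int_0^\infty\|F(t)\|dt\le K'$, and fix $\alpha\in(0,1/2)$. W.h.p., at a rate independent of $F$, we have $\|G_1\|,\|G_2\|\le3$ and
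$$\|(G_3)_Q\|+\int_0^\infty\|(G_1F(t)G_2)_Q\|\,dt\le C(1+K')\sqrt{\alpha\log(1/\alpha)}$$
for all $Q$ with $|Q|\le\alpha k$, where $C$ is an absolute constant.

*Proof.* The bounds on $G_1,G_2$ follow from Lemma II.1(i). Let $N(A)=\max_{|Q|\le\alpha k}\|A_Q\|$, a seminorm bounded by $\|A\|_F$. Take a $1/4$-net of the unit sphere on each support of size $\lfloor\alpha k\rfloor$. This gives at most $(81e/\alpha)^{\alpha k}$ pairs of unit vectors $(u,u')$ such that $N(A)\le2\max u^TAu'$.

Condition on $G_2$ with $\|G_2\|\le3$. Each $u^TG_1F(t)G_2u'$ is a centered Gaussian of variance at most $9\|F(t)\|^2/k$. The Gaussian maximal inequality gives
$$\mathbb E\,N(G_1F(t)G_2)\le6\|F(t)\|\sqrt{2\alpha\log(81e/\alpha)}.$$
The map $G_1\mapsto\int_0^\infty N(G_1F(t)G_2)\,dt$ is $3K'$-Lipschitz for $\|\cdot\|_F$. By Lemma II.1(i), it is w.h.p. within $o(1)$ of its mean. The same argument applies to $N(G_3)$. ∎
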